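# The Price of the $\ell_1$ Eluder Dimension in RL with Preference-based Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that learns from preferences should have both small regret and small *query complexity*. Wu & Sun (2024) studied this tradeoff for reward and transition classes of bounded $\ell_1$-norm eluder dimension, and asked whether the number of queries can be linear in that dimension at the optimal rate in $T$. We show that it must be quadratic, and we determine the tradeoff up to universal constants. With $T$ rounds and $Q\le T$ expected queries, the minimax Bayesian regret is
$$\Theta\Big(\min\Big\{HT,\ \kappa\, d_{\mathcal R}\,T\sqrt{\iota_{\mathcal R}/Q}+H^{3/2}d_{\mathcal P}\sqrt{\iota_{\mathcal P}T}\Big\}\Big).$$
Here $H$ is the horizon, $\kappa$ is the link constant, and $d$ and $\iota$ are the $\ell_1$ eluder dimension and the entropy of each class. The formula holds when $\log d_{\mathcal R}\lesssim\iota_{\mathcal R}\lesssim d_{\mathcal R}$ and $\iota_{\mathcal P}\gtrsim\log(d_{\mathcal P}H)$. If only the dimension is bounded, the query complexity is cubic in it. We also give an instance on which the guarantee stated for the Thompson sampling algorithm of Wu & Sun fails, however its query threshold is chosen. Thresholding the posterior standard deviation repairs the algorithm and attains the minimax rate.

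## 1 Introduction

In reinforcement learning from human feedback (RLHF), the learner never sees a reward. It can ask a person which of two trajectories is better, and each answer has a cost. A basic question is how much regret a given number of answers can remove.

Wu & Sun (2024) addressed this question for nonlinear function approximation with preference-based Thompson sampling (PbTS). They measured complexity by the $\ell_1$-norm eluder dimension $d$ of Liu et al. (2022), which never exceeds the usual $\ell_2$-norm dimension $D$. Suppressing scales, entropies and the transition term, their stated guarantee is
$$\text{regret}=\tilde O\big(T\epsilon+d\sqrt T\big),\qquad \text{queries}=\tilde O\big(\min\{d\sqrt T/\epsilon,\ D/\epsilon^2\}\big).\tag{1}$$
One query bound has the smaller dimension, and the other has the optimal rate. They left open whether $\tilde O(d/\epsilon^2)$ queries suffice.

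In this work, *we determine how far the bounds in (1) can be improved*. Our contributions are as follows.

1. **Queries.** Average regret $\epsilon$ requires $\Omega(\kappa^2d^2\iota/\epsilon^2)$ queries in the worst case, for every algorithm (Theorem 4.1). This rules out the desired tradeoff already for dueling bandits. The entropy $\iota$ of our instances can be proportional to $d$, which gives $\Omega(\kappa^2d^3/\epsilon^2)$.

2. **Transitions.** Unknown transitions force regret $\Omega(H^{3/2}d\sqrt{\iota T})$ for large $T$, even if they are time-homogeneous and the reward is known (Theorem 4.2). So the factor $H^2$ in the bound of Wu & Sun cannot be reduced to the horizon-free value $H$.

3. **A matching algorithm.** Thompson sampling with a standard-deviation query rule matches both lower bounds with no logarithmic loss (Theorems 5.1 and 5.2). The change of rule is necessary. On one instance, every threshold makes PbTS either incur linear regret or ask polynomially more queries than (1) allows (Proposition 5.4).

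The analysis also shows how a query threshold should be set. A threshold $\epsilon$ on posterior uncertainty limits the number of queries to $O(\kappa^2\iota/\epsilon^2)$, whatever the eluder dimension. The dimension enters through the rounds that are *not* queried, which can cost $\epsilon\sqrt D$ each. The threshold must therefore shrink with the dimension.

## 2 Comparison to prior work

**RL with preference-based feedback.** Chen et al. (2022) proved regret bounds under the $\ell_2$ eluder dimension and a lower bound for linear models. Feng & Fu (2025) studied model-free Thompson sampling. Ben Yahmed et al. (2026) removed $\kappa$ from the leading term for Bradley–Terry bandits using a locally sensitive eluder dimension. These algorithms query in every round. We take the setting, the algorithmic template and the regret decomposition from Wu & Sun (2024).

**Eluder dimension.** The dimension and the pigeonhole argument behind it are due to Russo & Van Roy (2013). Lower bounds for linear classes have order $\sqrt{d\iota T}$ in our notation. Those of Jia et al. (2024) also grow as the square root of the dimension. Ours are larger by a factor $\sqrt d$, and we know of no earlier lower bound that separates the $\ell_1$ and $\ell_2$ dimensions in this way. Hanneke (2024) bounded the size of a binary class by its eluder dimension, and Lemma E.3 is a real-valued analogue.

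Wang et al. (2024) and Bakhtiari et al. (2025) apply the $\ell_1$ dimension to squared Hellinger distances and to excess losses, and the former obtain nearly horizon-free regret. Like Wu & Sun, we apply it to *unsquared* distances. Theorem 4.2 shows that this choice changes the optimal power of $H$.

**Active learning.** Sekhari et al. (2023) showed that regret $T^{1-\beta}$ requires $T^{2\beta}$ queries, which settles the exponent of $T$. Bounding queries by information gain goes back to query by committee (Freund et al., 1997). We use this idea in the form developed by Russo & Van Roy (2016), with the quantization of Dong & Van Roy (2018).

**Other techniques.** Lemma A.2 is a truncated version of the change of measure in Auer et al. (2002). Lemma C.2 is related to the bound on the disagreement coefficient by the eluder dimension in Foster et al. (2021). Lemma C.3 uses the Hellinger affinity argument from density estimation (Zhang, 2006). Removing logarithms from Bayesian regret by integrating tails follows Bubeck & Liu (2013).

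## 3 Preliminary

**Notations.** Let $[K]=\{1,\dots,K\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. Logarithms are natural, and $d_{\rm TV}$ is total variation distance. The symbols $O,\Omega,\Theta$ hide universal constants only. A tilde also hides logarithmic factors.

We consider an MDP with finite state and action sets of arbitrary size, horizon $H$, initial state $s_1$, time-homogeneous kernel $P^\star$ and reward $r^\star(s,a)\in[0,1]$. In round $t\in[T]$, the learner runs two policies $\pi_t^0,\pi_t^1$ and observes the pair of trajectories $x_t=(\tau_t^0,\tau_t^1)$. Let $r(\tau)$ be the total reward of $\tau$, and put $\tilde r(x_t)=r(\tau_t^0)-r(\tau_t^1)$. The learner then chooses $Z_t\in\{0,1\}$. If $Z_t=1$, it receives a bit $o_t$, which equals $0$ with probability $\Phi(\tilde r^\star(x_t))$.

**Assumption 3.1.** The link $\Phi:[-H,H]\to[0,1]$ satisfies $\Phi(z)+\Phi(-z)=1$ and $\kappa^{-1}\le\Phi'(z)\le\bar\kappa^{-1}$.

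This forces $\kappa\ge2H$. For each such $\kappa$, the linear link $\Phi(z)=1/2+z/\kappa$ has $\bar\kappa=\kappa$. The Bradley–Terry link has $\bar\kappa=4$.

**Bayesian RL.** The reward and the kernel are drawn independently from known priors on classes $\mathcal R$ and $\mathcal P$. Let $V^\pi_{r,P}$ be the value of $\pi$ at $s_1$ under $(r,P)$. We drop the subscripts for the true model and write $V^\star$ for its optimal value. Define
$$\mathrm{BayesRegret}_T=\mathbb E\sum_{t=1}^T\big(2V^\star-V^{\pi_t^0}-V^{\pi_t^1}\big),\qquad \mathrm{BayesQueries}_T=\mathbb E\sum_{t=1}^TZ_t.$$

**Complexity measures.** Let $\tilde{\mathcal R}=\{\tilde r:r\in\mathcal R\}$. Its domain consists of pairs of trajectories, each of which is possible under some kernel in $\mathcal P$. For $f,f'\in\tilde{\mathcal R}$, put $\Delta_x(f,f')=|f(x)-f'(x)|$. For $f,f'\in\mathcal P$ and $x=(s,a)$, put $\Delta_x(f,f')=d_{\rm TV}(f(\cdot|x),f'(\cdot|x))$.

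**Definition 3.2 ($\ell_p$-norm eluder dimension).** A sequence $x_1,\dots,x_n$ is $\ell_p$-independent at level $\omega$ if there are *witnesses* $f_k,f'_k\in\mathcal F$ such that
$$\sum_{l<k}\Delta_{x_l}(f_k,f_k')^p\le\omega^p\quad\text{and}\quad\Delta_{x_k}(f_k,f_k')>\omega\qquad\text{for all }k\in[n].$$
The dimension $\dim_p(\mathcal F,\omega)$ is the greatest length of a sequence that is $\ell_p$-independent at some level $\omega'\ge\omega$.

**Definition 3.3 (Entropy).** Let $N(\mathcal F,\omega)$ be the least number of cells in a measurable partition of $\mathcal F$ whose cells have diameter at most $\omega$ in $\sup_x\Delta_x$.

This number is at most $|\mathcal F|$. For $\tilde{\mathcal R}$, it is also at most the sup-norm bracketing number at the same scale. We abbreviate
$$d_{\mathcal R}=1\vee\dim_1(\tilde{\mathcal R},1/T),\qquad D_{\mathcal R}=1\vee\dim_2(\tilde{\mathcal R},1/T),\qquad\iota_{\mathcal R}=1\vee\log N(\tilde{\mathcal R},1/T),$$
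and define $d_{\mathcal P},D_{\mathcal P},\iota_{\mathcal P}$ in the same way.

## 4 Lower bounds for every algorithm

### 4.1 Construction

Start with $K$ actions, of which one unknown action $j$ is better than the rest. This class has eluder dimension about $K$, because a bad action says almost nothing about $j$. We lower the dimension by making every action carry a faint signal about $j$. For an integer $L$ and a matrix $B\in\{0,1\}^{K\times K}$, define
$$F_j(a)=2L\cdot\mathbf 1\{a=j\}+B_{ja}.\tag{2}$$
The reward of action $a$ will be $\eta F_j(a)$ for a small $\eta>0$.

The idea is that faint signals add up linearly in the $\ell_1$ dimension but quadratically in the information a learner receives. After about $L$ comparisons, the signals sum to the advantage $L\eta$ of the best action, and an independent sequence must stop. A query, however, carries only about $\eta^2$ nats. Finding $j$ therefore takes about $\log K/\eta^2$ queries, which is $L^2\log K/\epsilon^2$ when the advantage is $\epsilon=L\eta$.

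The main difficulty is to find a single $B$ for which the signals accumulate along *every* sequence of comparisons and witnesses, with $K$ as large as $e^L$. We show that a long independent sequence contains a subsequence on which both the compared pairs and the witness pairs form forests. A parity argument then applies to a random $B$.

### 4.2 Analysis

The proofs of the next two theorems are in Appendices A and B. Both use the uniform prior on a finite class, so both also give worst-case lower bounds.

**Theorem 4.1.** Let $H,T,Q\ge1$, and let $\Phi$ satisfy Assumption 3.1. Let $d\ge2$ be an integer and let $4\log d\le\iota\le d/300$. There is an instance with known deterministic transitions, $\log|\mathcal R|\le\iota$, and $\dim_1(\tilde{\mathcal R},\omega)\le d$ for all $\omega>0$, on which every algorithm with $\mathrm{BayesQueries}_T\le Q$ has
$$\mathrm{BayesRegret}_T=\Omega\Big(T\min\big\{H,\ \bar\kappa\,d\sqrt{\iota/Q}\big\}\Big).$$

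To apply this to the question of Wu & Sun, let $\epsilon=T^{-\beta}$ for a fixed $\beta\in(0,1/2)$. Take $H=1$, any fixed link, $d=\lceil T^{(1-2\beta)/4}\rceil$ and $\iota=4\log d$, with $T$ large. The regret bound in (1) is then $\tilde O(T^{1-\beta})$. By Theorem 4.1, guaranteeing this regret requires
$$Q=\tilde\Omega\big(T^{2\beta}d^2\big).$$
This exceeds the desired $\tilde O(T^{2\beta}d)$ by a power of $T$.

**Theorem 4.2.** Let $H,d\ge2$ and $T\ge1$ be integers, and let $\iota\ge4\log(8dH)$. There is an instance with known reward, $\log|\mathcal P|\le\iota$, and $\dim_1(\mathcal P,\omega)\le d$ for all $\omega>0$, on which every algorithm has
$$\mathrm{BayesRegret}_T=\Omega\Big(\min\big\{HT,\ H^{3/2}d\sqrt{\iota T}\big\}\Big).$$

Here the best action slightly raises a probability of order $1/H$ of reaching a rewarding state. Raising it by $\gamma$ changes the value by order $H^2\gamma$. A faint signal in the other transitions again keeps the dimension small.

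## 5 A matching Thompson sampling algorithm

### 5.1 Algorithm

Algorithm 1 has a parameter $p\in\{1,2\}$. For $p=1$, its query rule is that of PbTS. For $p=2$, it thresholds $\sqrt2$ times the posterior standard deviation. The only other change from PbTS is that the transition posterior uses both trajectories, so that it is the exact posterior given the history.

> **Algorithm 1** ($\mathrm{PbTS}_p$). **Require:** priors and a threshold $\epsilon>0$.
>
> Fix a deterministic policy $\pi_0^0$. For $t=1,\dots,T$:
> 1. Let $\rho_{r,t}$ and $\rho_{P,t}$ be the posteriors given all earlier answers and transitions.
> 2. Draw $r_t\sim\rho_{r,t}$ and $P_t\sim\rho_{P,t}$ independently.
> 3. Let $\pi_t^0$ be a deterministic optimal policy for $(r_t,P_t)$, and let $\pi_t^1=\pi_{t-1}^0$. Run both to obtain $x_t$.
> 4. Query if and only if $u_t(x_t)>\epsilon$, where $u_t(x)=\big(\mathbb E_{r,r'\sim\rho_{r,t}}|\tilde r(x)-\tilde r'(x)|^p\big)^{1/p}$ with $r,r'$ independent.

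### 5.2 Analysis

The following theorem is proved in Appendix C.

**Theorem 5.1.** For $p\in\{1,2\}$, Algorithm 1 satisfies
$$\mathrm{BayesQueries}_T\le\frac{4\kappa^2\log N(\tilde{\mathcal R},\epsilon/4)}{\epsilon^2}.$$
For $p=2$, it satisfies
$$\mathrm{BayesRegret}_T=O\Big(T\epsilon\sqrt{D_{\mathcal R}}+\kappa\sqrt{D_{\mathcal R}\iota_{\mathcal R}T}+H^{3/2}\sqrt{D_{\mathcal P}\iota_{\mathcal P}T}\Big).$$
For $p=1$, the same holds with the first term replaced by $T\epsilon\,d_{\mathcal R}\log(2HT)$. The last term is absent if $P^\star$ is known. Moreover, $\sqrt{D_{\mathcal R}}\le2d_{\mathcal R}$ and $\sqrt{D_{\mathcal P}}\le2d_{\mathcal P}$.

The last two inequalities show that a regret bound linear in the $\ell_1$ dimension never beats the square root of the $\ell_2$ dimension by more than a constant.

The query bound also holds for the unmodified PbTS. So if the question of Wu & Sun is read only as a question about the number of queries at threshold $\epsilon$, the answer is yes, with no dimension factor at all. What cannot be kept alongside it is the regret term $T\epsilon$.

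**The minimax tradeoff.** Fix $H$, $\kappa$ and upper bounds on $d_{\mathcal R},\iota_{\mathcal R},d_{\mathcal P},\iota_{\mathcal P}$, denoted by the same symbols. For an instance (link, classes and priors) obeying these bounds, consider the least Bayesian regret of an algorithm with $\mathrm{BayesQueries}_T\le Q$. Let $\mathfrak M(T,Q)$ be its supremum over such instances.

**Theorem 5.2.** Let $H,d_{\mathcal R},d_{\mathcal P}\ge2$ be integers, $\kappa\ge2H$ and $1\le Q\le T$. Suppose $4\log d_{\mathcal R}\le\iota_{\mathcal R}\le d_{\mathcal R}/300$ and $\iota_{\mathcal P}\ge4\log(8d_{\mathcal P}H)$. Then
$$\mathfrak M(T,Q)=\Theta\Big(\min\Big\{HT,\ \kappa\,d_{\mathcal R}T\sqrt{\iota_{\mathcal R}/Q}+H^{3/2}d_{\mathcal P}\sqrt{\iota_{\mathcal P}T}\Big\}\Big).$$

*Proof.* For the lower bound, use the linear link and take the larger of Theorems 4.1 and 4.2. For the upper bound, use Theorem 5.1 with $p=2$ and $\epsilon=2\kappa\sqrt{\iota_{\mathcal R}/Q}$. Since $\epsilon/4\ge1/T$, the expected number of queries is at most $Q$. Finally, $\sqrt T\le T/\sqrt Q$, and regret never exceeds $2HT$. ∎

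The upper limit on $\iota_{\mathcal R}$ loses little, because every reward class has $\iota_{\mathcal R}=O(d_{\mathcal R}\log(2Hd_{\mathcal R}T))$ by Lemma E.3. Inserting this into Theorem 5.1, and taking $\iota=d/300$ in Theorem 4.1, gives the rate in terms of the dimension alone.

**Corollary 5.3.** Let $d$ exceed a universal constant, let $\kappa\ge 2H$ and let $1\le Q\le T$. Over instances with known transitions and $d_{\mathcal R}\le d$, the minimax regret with $Q$ expected queries is $\tilde\Theta(\min\{HT,\ \kappa d^{3/2}T/\sqrt Q\})$.

**The original query rule.** Our last result shows that the choice $p=2$ matters. Its proof is in Appendix D.

**Proposition 5.4.** Let $K\ge16$ be an integer and $T=K^4$. There is an instance with $H=2$, $\kappa=\bar\kappa=4$, $|\mathcal P|=2$, $|\mathcal R|=2K$ and $D_{\mathcal R}=O(K\log K)$ on which PbTS and $\mathrm{PbTS}_1$ satisfy:

1. if $\epsilon\ge4/K$, then $\mathrm{BayesRegret}_T\ge T/2$;
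2. if $\epsilon<4/K$, then $\mathrm{BayesQueries}_T\ge\sqrt T/1024$.

On this instance, (1) with $\epsilon=K^{-1/4}$ asserts regret $\tilde O(T^{15/16})$ with $\tilde O(T^{3/8})$ queries. No threshold gives PbTS this pair of bounds. By Theorem 5.1, $\mathrm{PbTS}_2$ attains it with threshold $K^{-3/4}$.

The gap in the original proof is in the unqueried rounds, where $r_t$ is treated as a posterior sample after conditioning on $x_t$. But $x_t$ was chosen using $r_t$, so it tends to lie where $r_t$ is atypical. Lemma C.2 bounds the cost of this dependence. The issue does not concern the separate algorithm of Wu & Sun for linear MDPs.

## 6 Conclusion

We determined the minimax tradeoff between regret and preference queries under the $\ell_1$ eluder dimension. The query complexity is quadratic in the dimension for a given entropy, and cubic when the entropy is unrestricted. Thompson sampling attains the tradeoff once it thresholds the posterior standard deviation. Our dependence on $\kappa$ is tight in the worst case over links. For a fixed link with $\bar\kappa\ll\kappa$, such as Bradley–Terry with a long horizon, our upper and lower bounds on the reward term differ by a factor $\kappa/\bar\kappa$.

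## A Proof of Theorem 4.1

### A.1 Supporting lemmas

**Lemma A.1 (Dimension of the hard class).** Let $K\ge2$ and $L\ge\log K$ be integers. There is a matrix $B$ in (2) such that the functions $G_j(a,b)=F_j(a)-F_j(b)$ satisfy $\dim_1(\{G_j\}_{j\in[K]},\omega)\le260L$ for all $\omega>0$.

*Proof.* Let $m=64L+1$. An *$m$-forest* is a list of $m$ distinct edges on the vertex set $[K]$ that contains no cycle. Identify an edge $\{a,b\}$ with $e_a+e_b\in\mathbb F_2^K$. The vectors of a forest are linearly independent.

**Choosing $B$.** Draw $B$ uniformly at random, and fix two $m$-forests $(u_k)$ and $(v_l)$. The linear map $B\mapsto(u_k^\top Bv_l)_{k,l}$ is onto $\mathbb F_2^{m\times m}$, so these entries are independent fair bits. By Hoeffding's inequality, the probability that at most $\frac14\binom m2=8Lm$ of the entries with $l<k$ equal $1$ is at most
$$e^{-m(m-1)/16}=e^{-4Lm}\le K^{-4m}.$$
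There are at most $(K^2/2)^{2m}<K^{4m}$ pairs of $m$-forests. Hence we can fix $B$ such that every pair satisfies
$$\#\{(k,l):l<k,\ u_k^\top Bv_l=1\}>8Lm.\tag{3}$$

**Passing to a subsequence.** Suppose the points $x_k=(a_k,b_k)$, $k\in[n]$, are $\ell_1$-independent at some level $\omega>0$, with $n\ge4m$. Let $(G_{i_k},G_{j_k})$ be the witnesses, and put $M_{kl}=G_{i_k}(x_l)-G_{j_k}(x_l)$. Then
$$\sum_{l<k}|M_{kl}|\le\omega<|M_{kk}|\le4L+2\le6L.\tag{4}$$
The column sums $\sum_{k>l}|M_{kl}|$ total at most $n\omega$, so at least $n/2$ of them are at most $2\omega$. Go through these indices $l$ in decreasing order. Put each into one of two groups, choosing a group whose current members contribute at most $\omega$ to its column sum.

One group has at least $n/4\ge m$ members. Keep $m$ of them and renumber them in increasing order. Now (4) still holds, and in addition
$$\sum_{k>l}|M_{kl}|\le\omega\qquad\text{for all }l\in[m].\tag{5}$$

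**Two forests.** Since $M_{kk}\neq0$, we have $a_k\ne b_k$ and $i_k\ne j_k$. In this step, a repeated edge counts as a cycle.

Suppose the edges $\{a_l,b_l\}$ contain a cycle, and let $k$ be its largest index. We have $M_{kl}=\phi(a_l)-\phi(b_l)$ for $\phi=F_{i_k}-F_{j_k}$. Telescoping around the cycle gives $|M_{kk}|\le\sum_{l<k}|M_{kl}|$, which contradicts (4).

Suppose the edges $\{i_k,j_k\}$ contain a cycle, and let $l$ be its smallest index. We have $M_{kl}=\psi(i_k)-\psi(j_k)$ for $\psi(j)=G_j(x_l)$. Telescoping and (5) give $|M_{ll}|\le\omega$, which again contradicts (4).

**Conclusion.** Thus $u_k=e_{i_k}+e_{j_k}$ and $v_l=e_{a_l}+e_{b_l}$ form two $m$-forests. Since $2L$ is even, $M_{kl}\equiv u_k^\top Bv_l\pmod2$. Odd integers have absolute value at least $1$, so (3) gives $\sum_k\sum_{l<k}|M_{kl}|>8Lm$. But (4) bounds this sum by $6Lm$. Hence $n<4m\le260L$. ∎

**Lemma A.2 (Search with faint signals).** Let $J$ be uniform on $[K]$. A randomized procedure performs at most $n$ adaptively chosen experiments and outputs $\hat J$. Each experiment $e$ *touches* at most two indices. When $J=j$, its outcome has law $\mu_{j,e}$ on a finite set. Suppose there are laws $\nu_e$ and numbers $\delta>0$, $W\ge1$ such that
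$$\chi^2(\mu_{j,e}\|\nu_e)\le\begin{cases}W\delta&\text{if $e$ touches $j$,}\\ \delta&\text{otherwise.}\end{cases}$$
If $n\delta\le\frac14\log K$, then $\Pr(\hat J=J)\le\sqrt{2W+1}\,K^{-1/4}$.

*Proof.* Let $\mathbb P_j$ be the law of the run when $J=j$, and $\mathbb P_0$ its law when outcomes are drawn from $\nu_e$. Let $\mathbb P'_j$ follow $\mathbb P_j$, except that the experiments touching $j$, after the first $\lfloor n/W\rfloor$ of them, use $\nu_e$.

Let $A_j$ be the event that $\hat J=j$ or that more than $n/W$ experiments touch $j$. The laws $\mathbb P_j$ and $\mathbb P_j'$ agree outside $A_j$, so $\mathbb P_j(A_j)=\mathbb P'_j(A_j)$.

Let $\Lambda=d\mathbb P'_j/d\mathbb P_0$. Let $\chi_k^2$ be the divergence from $\nu_e$ of the law that $\mathbb P'_j$ uses at step $k$. Conditioning step by step gives $\mathbb E_0[\Lambda^2/\prod_k(1+\chi_k^2)]=1$. On every run, $\sum_k\chi^2_k\le2n\delta\le\frac12\log K$. Therefore $\mathbb E_0\Lambda^2\le\sqrt K$, and Cauchy–Schwarz gives
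$$\mathbb P_j(A_j)\le K^{1/4}\sqrt{\mathbb P_0(A_j)}.$$
At most $2W+1$ of the events $A_j$ occur on any run, so $\sum_j\mathbb P_0(A_j)\le2W+1$. Averaging over $j$ and using concavity of the square root completes the proof. ∎

### A.2 Bounding Bayesian regret

The hypotheses imply $d\ge2000$. Set
$$L=\lfloor d/260\rfloor,\qquad K=\lfloor e^\iota\rfloor,\qquad\eta=\min\Big\{\frac H{3L},\ \frac{\bar\kappa}8\sqrt{\frac{\log K}Q}\Big\}.$$
Then $L\ge d/300\ge\log K\ge\iota/2$ and $K\ge d^4$. Take $B$ from Lemma A.1.

**The instance.** The action set is $[K]$. Action $a$ at $s_1$ leads to an absorbing state $y_a$. Define
$$r_j(s_1,a)=r_j(y_a,\cdot)=\eta F_j(a)/H\in[0,1],$$
and let $r^\star=r_J$ with $J$ uniform. A trajectory with first action $a$ has total reward $\eta F_J(a)$. Hence $\tilde r_j=\eta G_j$ as a function of the two first actions. Lemma A.1 gives $\dim_1(\tilde{\mathcal R},\omega)\le d$ for all $\omega>0$.

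**The best action is rarely played.** Regard a query with first actions $a,b$ as an experiment touching $a$ and $b$. Its $\chi^2$ divergence from a fair coin is
$$\big(2\Phi(\eta G_j(a,b))-1\big)^2\le4\eta^2G_j(a,b)^2/\bar\kappa^2.$$
We have $|G_j(a,b)|\le1$ if $j\notin\{a,b\}$, and $|G_j(a,b)|\le3L$ always. So we may take $\delta=4\eta^2/\bar\kappa^2$ and $W=9L^2$. For $n=\lfloor4Q\rfloor$, we get $n\delta\le\frac14\log K$.

Run the algorithm, and let $\hat J$ be the first action of a uniformly chosen one of its $2T$ trajectories. Apply Lemma A.2 to the version that stops, with an arbitrary output, if query number $n+1$ is requested. By Markov's inequality, this happens with probability at most $1/4$. For the original algorithm, it follows that
$$\Pr(\hat J=J)\le\frac14+\frac{\sqrt{19}\,L}{d}\le\frac12.$$

**Conclusion.** Each first action other than $J$ loses at least $(2L-1)\eta\ge L\eta$. Therefore
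$$\mathrm{BayesRegret}_T\ge TL\eta\ge T\min\Big\{\frac H3,\ \frac{\bar\kappa d}{2400}\sqrt{\frac{\iota}{2Q}}\Big\}.\qquad∎$$

## B Proof of Theorem 4.2

Set $K=\lfloor e^\iota\rfloor$, so that $K\ge(8dH)^4$ and $\log K\ge\iota/2$. Let
$$q=\frac1{2H},\qquad\eta=\min\Big\{\frac q{d-1},\ \frac18\sqrt{\frac{\log K}{TH}}\Big\},\qquad\gamma=(d-1)\eta.$$

**The instance.** Let $c_1,\dots,c_K:\mathcal Y\to\{\pm1\}$ be distinct nonconstant rows of a Sylvester–Hadamard matrix with column set $\mathcal Y$. Each row sums to zero, and any two rows differ on exactly half of $\mathcal Y$.

The states are $\{s_1,\mathsf g\}\cup\mathcal Y$ and the actions are $[K]$. The state $\mathsf g$ is absorbing, and the reward is $\mathbf 1\{s=\mathsf g\}$. For $s\ne\mathsf g$ and $y\in\mathcal Y$, define
$$P_j(y|s,a)=\frac{1+4\eta c_j(y)}{2|\mathcal Y|},\qquad P_j(\mathsf g|s,a)=q+\gamma\mathbf 1\{a=j\},\qquad P_j(s_1|s,a)=\frac12-P_j(\mathsf g|s,a).$$
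These are probabilities because $\eta\le\gamma\le q\le1/4$. Let $P^\star=P_J$ with $J$ uniform.

**Bounding the dimension.** For $i\ne j$ and $s\neq\mathsf g$,
$$\Delta_{(s,a)}(P_i,P_j)=\eta+\gamma\mathbf 1\{a\in\{i,j\}\}\in[\eta,d\eta].\tag{6}$$
All kernels agree at $\mathsf g$, so no independent sequence uses that state. The last element of an $\ell_1$-independent sequence of length $n$ at level $\omega$ then gives $(n-1)\eta\le\omega<d\eta$. Hence $n\le d$.

**The best action is rarely played.** Regard each transition from $s\neq\mathsf g$ under action $a$ as an experiment touching $a$. There are at most $2TH$ of them. Preference answers can be simulated, since the reward is known.

Let $\nu$ be the transition law obtained by setting $\eta=\gamma=0$. The $\chi^2$ divergence of $P_j(\cdot|s,a)$ from $\nu$ is $8\eta^2$ if $a\ne j$. If $a=j$, it is at most
$$8\eta^2+(2H+4)\gamma^2\le4Hd^2\eta^2.$$
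Lemma A.2 thus applies with $n=2TH$, $\delta=8\eta^2$ and $W=Hd^2/2$. For each fixed $t,h,i$, take $\hat J$ to be the action $a^i_{t,h}$ at step $h$ of $\tau_t^i$. We obtain
$$\Pr(a_{t,h}^i=J)\le\frac{\sqrt{Hd^2+1}}{8dH}\le\frac18.$$

**Bounding Bayesian regret.** Always playing $J$ is optimal. Note that $q+\gamma\le1/H$ and $(1-1/H)^{H-1}\ge1/e$. For $s\ne\mathsf g$, the optimal values from step $h+1$ therefore satisfy
$$V^\star_{h+1}(\mathsf g)-V^\star_{h+1}(s)=\sum_{k=0}^{H-h-1}(1-q-\gamma)^k\ge\frac{H-h}e.$$
So an action $a\ne J$ taken at step $h$ outside $\mathsf g$ has suboptimality gap at least $\gamma(H-h)/e$. Under any policy, the state at step $h$ differs from $\mathsf g$ with probability at least $1/e$. Regret is the expected sum of suboptimality gaps, so
$$\mathrm{BayesRegret}_T\ge2T\sum_{h=1}^H\frac{\gamma(H-h)}e\Big(\frac1e-\frac18\Big)\ge\frac{TH^2\gamma}{24}.$$
Substituting $\gamma=\min\big\{\frac1{2H},\frac{d-1}8\sqrt{\log K/(TH)}\big\}$ proves the theorem. ∎

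## C Proof of Theorem 5.1

### C.1 Notations

The history $\mathcal H_t$ lists, in order, the policies, states, actions, query decisions and answers of rounds $1,\dots,t$. Each entry takes finitely many values.

The likelihood of any prefix of the history is a product of a factor depending on $r$, a factor depending on $P$, and a factor depending on neither. Thus, given $\mathcal H_{t-1}$, the variables $r^\star,r_t\sim\rho_{r,t}$ and $P^\star,P_t\sim\rho_{P,t}$ are mutually independent. Also, the posterior of $r^\star$ remains $\rho_{r,t}$ until $o_t$ is revealed.

We treat the two classes together. A *probe* is a point at which an outcome is observed.

| $\mathcal F$ | $f^\star,\ f_t$ | Probe and outcome | $\lambda$ | Bound $m$ on probes per round | Bound $C$ on $\Delta_x$ |
|---|---|---|---|---|---|
| $\tilde{\mathcal R}$ | $\tilde r^\star,\ \tilde r_t$ | queried pair and its answer | $\kappa$ | $1$ | $2H$ |
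| $\mathcal P$ | $P^\star,\ P_t$ | visited $(s,a)$ and next state | $1$ | $2H$ | $1$ |

We write $D$ and $\iota$ for the complexities of the class under discussion.

### C.2 Supporting lemmas

**Lemma C.1.** Let $f$ and $f'$ lie in cells of diameter at most $\zeta$. Let $\mu$ and $\mu'$ be mixtures, over the respective cells, of the outcome laws at $x$. Then
$$d_{\rm TV}(\mu,\mu')\ge\big(\Delta_x(f,f')-2\zeta\big)_+/\lambda.$$

*Proof.* For $\mathcal P$, convexity gives $d_{\rm TV}(\mu,f(\cdot|x))\le\zeta$, and likewise for $\mu'$. The triangle inequality gives the claim.

For $\tilde{\mathcal R}$, continuity and monotonicity of $\Phi$ give $\mu(0)=\Phi(z)$ for some $z\in[-H,H]$ with $|z-f(x)|\le\zeta$. Similarly $\mu'(0)=\Phi(z')$ with $|z'-f'(x)|\le\zeta$. Now use $|\Phi(z)-\Phi(z')|\ge|z-z'|/\kappa$. ∎

**Lemma C.2 (Markov's inequality at a dependent point).** Let $(X,f,f')$ be a random point and two random members of $\mathcal F$, with any joint law. Let $U$ be a fixed set such that $\mathbb E\,\Delta_x(f,f')^p\le\epsilon^p$ for each $x\in U$. Then, for $\omega>0$,
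$$\Pr\big(X\in U,\ \Delta_X(f,f')>\omega\big)\le\dim_p(\mathcal F,\omega)\,(\epsilon/\omega)^p.$$

*Proof.* Suppose the event has probability $\alpha>0$. Draw $n$ independent copies $(X_k,f_k,f_k')$ conditioned on it. For $l\ne k$, the point $X_l$ lies in $U$ and is independent of $(f_k,f'_k)$. The law of this pair has density at most $1/\alpha$ with respect to that of $(f,f')$. Hence $\mathbb E\,\Delta_{X_l}(f_k,f'_k)^p\le\epsilon^p/\alpha$.

Taking expectations in Lemma E.1 gives
$$\omega^p\Big(\frac{n^2}{2\dim_p(\mathcal F,\omega)}-\frac n2\Big)\le\frac{n^2}2\cdot\frac{\epsilon^p}\alpha.$$
Divide by $n^2$ and let $n\to\infty$. ∎

**Lemma C.3 (Error on past probes).** Define
$$\beta_t=\frac1{2\lambda^2}\sum_x\big(\Delta_x(f_t,f^\star)-2/T\big)_+^2,$$
where the sum is over the probes made before round $t$, with multiplicity. Then $\mathbb E\,e^{\beta_t}\le e^\iota$.

*Proof.* Partition $\mathcal F$ into at most $e^\iota$ cells of diameter at most $1/T$. Let $J$ and $J_t$ be the cells of $f^\star$ and $f_t$. Put $w_j=\Pr(J=j)$ and $\ell_j(\mathsf h)=\Pr(\mathcal H_{t-1}=\mathsf h\mid J=j)$, ignoring cells with $w_j=0$. Since $J$ and $J_t$ are independent and identically distributed given the history,
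$$\Pr(J=i,J_t=j,\mathcal H_{t-1}=\mathsf h)=\frac{w_i\ell_i(\mathsf h)\,w_j\ell_j(\mathsf h)}{\sum_kw_k\ell_k(\mathsf h)}\le\sqrt{w_iw_j\,\ell_i(\mathsf h)\ell_j(\mathsf h)}.$$

Let $\mu_{j,k}$ be the law of the $k$-th entry of the history, given the earlier entries and $J=j$. Let $b_{ij,k}=\sum_y\sqrt{\mu_{i,k}(y)\mu_{j,k}(y)}$. Whenever $b_{ij,k}>0$, the function $\sqrt{\mu_{i,k}\mu_{j,k}}/b_{ij,k}$ is a probability distribution. Summing out the entries from last to first gives
$$\sum_{\mathsf h:\ \ell_i(\mathsf h)\ell_j(\mathsf h)>0}\frac{\sqrt{\ell_i(\mathsf h)\ell_j(\mathsf h)}}{\prod_kb_{ij,k}}\le1.$$
The two displays yield $\mathbb E\prod_kb_{JJ_t,k}^{-1}\le\big(\sum_j\sqrt{w_j}\big)^2\le e^\iota$.

Le Cam's inequality $b^2\le1-d_{\rm TV}^2$ gives $b^{-1}\ge e^{d_{\rm TV}^2/2}\ge1$ for each factor. If entry $k$ is the outcome of a probe, then $\mu_{j,k}$ is a mixture over cell $j$. Lemma C.1 therefore shows that the product is at least $e^{\beta_t}$. ∎

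**Lemma C.4 (Error on current probes).** We have
$$\mathbb E\sum_{t=1}^T\ \sum_{\text{probes }x\text{ of round }t}\Delta_x(f_t,f^\star)\le8DmC+32\lambda\sqrt{D\iota mT}.$$

*Proof.* Fix $\omega\ge4\sqrt D/T$. Call a probe $x$ of round $t$ *bad* if $\Delta_x(f_t,f^\star)>\omega$. Let $n_t\le m$ count the bad probes of round $t$, and put $n=\sum_tn_t$ and $\bar n=\mathbb En$.

Apply Lemma E.1 with $p=2$ to the bad probes in chronological order, using the pair $(f_t,f^\star)$ for those of round $t$. Pairs of probes from the same round contribute at most $\omega^2n(m-1)/2$. For the other pairs, use $z^2\le2(z-2/T)_+^2+8/T^2$. We get
$$\omega^2\Big(\frac{n^2}{2D}-\frac n2\Big)\le\frac{\omega^2n(m-1)}2+4\lambda^2\sum_tn_t\beta_t+\frac{4n^2}{T^2}.$$
Since $4/T^2\le\omega^2/(4D)$, it follows that
$$n^2\le2Dmn+\frac{16D\lambda^2}{\omega^2}\sum_tn_t\beta_t.\tag{7}$$

Suppose $\bar n>4Dm$. Jensen's inequality with weights $n_t/\bar n$, followed by Lemma C.3, gives
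$$\frac1{\bar n}\mathbb E\sum_tn_t\beta_t\le\log\Big(\frac1{\bar n}\mathbb E\sum_tn_te^{\beta_t}\Big)\le\iota+\log\frac{mT}{\bar n}\le2\iota\sqrt{\frac{mT}{\bar n}}.$$
The last step uses $\iota\ge1$ and $\bar n\le mT$. Take expectations in (7) and use $\bar n^2\le\mathbb En^2$. This gives
$$\bar n\le\frac{64D\lambda^2\iota}{\omega^2}\sqrt{\frac{mT}{\bar n}}.$$

Put $\omega_0=8\lambda\sqrt{D\iota/(mT)}$. Whether or not $\bar n>4Dm$, we conclude that
$$\bar n\le4Dm+mT\min\{1,(\omega_0/\omega)^{4/3}\}.$$
The quantity in the lemma is the integral of $\bar n$ over $\omega\in[0,C]$. The range $\omega<4\sqrt D/T$ contributes at most $4m\sqrt D\le4DmC$. The rest contributes at most $4DmC+4mT\omega_0$. ∎

### C.3 Bounding Bayesian regret

We use the decomposition of Wu & Sun. As $\pi_t^1=\pi_{t-1}^0$, the regret is at most $H+2\sum_t\mathbb E[V^\star-V^{\pi_t^0}]$.

The policy $\pi_t^1$ is determined by $\mathcal H_{t-1}$. The independence noted in Section C.1 then gives
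$$\mathbb EV^\star=\mathbb EV_{r_t,P_t}^{\pi_t^0},\qquad\mathbb EV^{\pi_t^1}_{r_t,P^\star}=\mathbb EV^{\pi_t^1}_{r^\star,P^\star}.$$
Consequently,
$$\sum_t\mathbb E\big[V^\star-V^{\pi_t^0}\big]=\underbrace{\sum_t\mathbb E\big[V^{\pi_t^0}_{r_t,P_t}-V^{\pi_t^0}_{r_t,P^\star}\big]}_{\mathsf T_{\rm model}}+\underbrace{\sum_t\mathbb E\big[\tilde r_t(x_t)-\tilde r^\star(x_t)\big]}_{\mathsf T_{\rm reward}}.$$

**Bounding $\mathsf T_{\rm model}$.** The standard simulation lemma states that
$$\big|V^\pi_{r,P}-V^\pi_{r,P^\star}\big|\le H\,\mathbb E_{\pi,P^\star}\sum_{h<H}\Delta_{(s_h,a_h)}(P,P^\star).$$
With Lemma C.4, it gives $\mathsf T_{\rm model}\le16H^2D_{\mathcal P}+32H\sqrt{2HD_{\mathcal P}\iota_{\mathcal P}T}$. If $P^\star$ is known, then $\mathsf T_{\rm model}=0$.

**Bounding $\mathsf T_{\rm reward}$.** By Lemma C.4, the queried rounds contribute at most $16HD_{\mathcal R}+32\kappa\sqrt{D_{\mathcal R}\iota_{\mathcal R}T}$.

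For the other rounds, condition on $\mathcal H_{t-1}$. Apply Lemma C.2 to $(x_t,\tilde r_t,\tilde r^\star)$ with $U=\{x:u_t(x)\le\epsilon\}$. This gives
$$\mathbb E\big[(1-Z_t)|\tilde r_t(x_t)-\tilde r^\star(x_t)|\big]\le\frac1T+\int_{1/T}^{2H}\min\Big\{1,\ \dim_p(\tilde{\mathcal R},1/T)\frac{\epsilon^p}{\omega^p}\Big\}\,d\omega.$$
The integral is at most $2\epsilon\sqrt{D_{\mathcal R}}$ for $p=2$, and at most $\epsilon\,d_{\mathcal R}\log(2HT)$ for $p=1$.

**Conclusion.** It remains to absorb the terms of order $HD_{\mathcal R}$ and $H^2D_{\mathcal P}$. Regret is at most $2HT$, so each may be replaced by its minimum with $HT$. We have
$$\min\{HT,HD_{\mathcal R}\}\le H\sqrt{D_{\mathcal R}T}\le\kappa\sqrt{D_{\mathcal R}T},\qquad\min\{HT,H^2D_{\mathcal P}\}\le H^{3/2}\sqrt{D_{\mathcal P}T}.$$
This proves the regret bounds. The inequalities $\sqrt D\le2d$ follow from Lemma E.2.

### C.4 Bounding number of queries

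Partition $\tilde{\mathcal R}$ into $N(\tilde{\mathcal R},\epsilon/4)$ cells of diameter at most $\epsilon/4$, and let $J$ be the cell of $\tilde r^\star$. Condition on the history just before an answer $o_t$ is revealed. Let $\mu_j$ be the conditional law of $o_t$ given $J=j$. Let $r'$ be an independent posterior sample, with cell $J'$.

By Pinsker's inequality and Lemma C.1, the conditional mutual information between $J$ and $o_t$ is at least
$$2\,\mathrm{Var}\big(\mu_J(0)\big)=\mathbb E\,d_{\rm TV}^2(\mu_J,\mu_{J'})\ge\frac1{\kappa^2}\,\mathbb E\big(|\tilde r^\star(x_t)-\tilde r'(x_t)|-\epsilon/2\big)_+^2\ge\frac{\epsilon^2}{4\kappa^2}.$$
For the last step, either query rule implies that $\tilde r^\star(x_t)-\tilde r'(x_t)$ has $L_2$ norm greater than $\epsilon$, and we apply Minkowski's inequality. The chain rule now yields
$$\log N(\tilde{\mathcal R},\epsilon/4)\ge I(J;\mathcal H_T)\ge\frac{\epsilon^2}{4\kappa^2}\,\mathbb E\sum_tZ_t.$$
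The argument does not depend on how the policies are chosen, so it also covers the unmodified PbTS. ∎

## D Proof of Proposition 5.4

**The instance.** The states are $\{s_1,\mathsf u,\mathsf v\}$, the actions are $[K]$, and $\Phi(z)=1/2+z/4$. The kernel is equally likely to be $P^{\mathsf u}$ or $P^{\mathsf v}$. These send every state–action pair to $\mathsf u$ and to $\mathsf v$, respectively. Let $\gamma=8/K$. For independent uniform $J\in[K]$ and $\sigma\in\{\pm1\}$, set
$$r^\star(s_1,a)=0,\qquad r^\star(\mathsf u,a)=\mathbf 1\{a=J\},\qquad r^\star(\mathsf v,a)=\tfrac12+\sigma\gamma\mathbf 1\{a=1\}.$$

Since $|\mathcal P|=2$, we have $d_{\mathcal P}=D_{\mathcal P}=1$. A $k$-dimensional linear class, with parameter norms at most $S$ and feature norms at most $S'$, has $\ell_2$ eluder dimension $O(k\log(2+SS'/\omega))$ at scale $\omega$ (Russo & Van Roy, 2013). The class $\tilde{\mathcal R}$ is linear in the difference of visit counts, with $k=3K$, $S=\sqrt{3K}$ and $S'=4$. Hence $D_{\mathcal R}=O(K\log K)$.

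**Case 1: $\epsilon\ge4/K$.** Condition on $P^\star=P^{\mathsf u}$. Under the reward prior, every pair $x$ that can occur has $\mathbb E|\tilde r(x)|\le2/K$. Its uncertainty is therefore at most $4/K\le\epsilon$. By induction, no query is ever made, and the actions are independent of $J$. The conditional regret is $2T(1-1/K)$, so the Bayesian regret is at least $T(1-1/K)\ge T/2$.

**Case 2: $\epsilon<4/K$.** Condition on $P^\star=P^{\mathsf v}$, and let $Q'$ be the conditional expected number of queries. Suppose $Q'\le K^2/512$.

The posterior $w_t=\Pr(\sigma=1\mid\mathcal H_{t-1})$ is a martingale starting at $1/2$. It moves only at queries. Each answer has likelihood in $[1/2-\gamma/4,\,1/2+\gamma/4]$, so by Bayes' rule each move has size at most $\gamma/2$. Thus $\mathbb E(w_t-1/2)^2\le\gamma^2Q'/4$. By Chebyshev's inequality,
$$\Pr\big(w_t\in[1/4,3/4]\big)\ge1-4\gamma^2Q'\ge1/2.$$

For $t\ge2$ the kernel is known, so $\pi_t^0$ plays action $1$ at $\mathsf v$ with conditional probability $w_t$. The policy $\pi_t^1$ is already fixed. When $w_t\in[1/4,3/4]$, exactly one of the two policies plays action $1$ with probability at least $1/4$. In that case
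$$u_t(x_t)=4\gamma w_t(1-w_t)\ge6/K>\epsilon,$$
and a query is made. Hence $Q'\ge(T-1)/8>K^2/512$, a contradiction.

Therefore $\mathrm{BayesQueries}_T\ge Q'/2\ge K^2/1024=\sqrt T/1024$. ∎

## E Technical lemmas

**Lemma E.1 (Counting).** Let $D\ge1\vee\dim_p(\mathcal F,\omega)$ be an integer. Given triples $(x_k,f_k,f_k')$ for $k\in[n]$, put $M_{kl}=\Delta_{x_l}(f_k,f_k')$. If $M_{kk}>\omega$ for all $k$, then
$$\sum_k\sum_{l<k}\min\{M_{kl},\omega\}^p\ge\omega^p\Big(\frac{n^2}{2D}-\frac n2\Big).$$

*Proof.* Start with empty buckets numbered $0,1,2,\dots$. In increasing order, put each $k$ into the first bucket whose current members $l$ satisfy $\sum_lM_{kl}^p\le\omega^p$. Each bucket is an independent sequence at level $\omega$, so it has at most $D$ members.

If $k$ enters bucket $b$, then each of the $b$ earlier buckets contributes at least $\omega^p$ to the inner sum for $k$. The bucket numbers total at least $\sum_{k=0}^{n-1}\lfloor k/D\rfloor$. Write $n=aD+c$ with $0\le c<D$. This sum equals
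$$\frac{n^2}{2D}-\frac n2+\frac{c(D-c)}{2D}.\qquad∎$$

**Lemma E.2 (The gap is at most quadratic).** For every $\omega>0$, we have $\dim_2(\mathcal F,\omega)\le4\dim_1(\mathcal F,\omega)^2$.

*Proof.* Take an $\ell_2$-independent sequence of length $n\ge1$ at a level $\omega'\ge\omega$. Then $d=\dim_1(\mathcal F,\omega)\ge1$. By Cauchy–Schwarz, $\sum_{l<k}M_{kl}\le\omega'\sqrt{k-1}$. Lemma E.1 with $p=1$ at level $\omega'$ gives
$$\frac{n^2}{2d}-\frac n2\le\frac23n^{3/2},\qquad\text{that is,}\qquad n\le d+\frac43d\sqrt n.$$
This fails if $\sqrt n>2d$. ∎

The lemma is tight up to the factor $4$. In the class of Appendix B, take the points $(s_1,k)$ with witnesses $(P_k,P_K)$ for $k\in[d^2]$. By (6), they are $\ell_2$-independent at level $\eta\sqrt{d^2-1}$, while the $\ell_1$ dimension is at most $d$.

**Lemma E.3 (Dimension bounds entropy).** If $d=1\vee\dim_1(\tilde{\mathcal R},\omega)$, then $N(\tilde{\mathcal R},\omega)\le\lceil2Hd/\omega\rceil^{d}$.

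*Proof.* Take a longest sequence $x_1,\dots,x_n$ that is $\ell_1$-independent at level $\omega$, so $n\le d$. Cut $[-H,H]$ into $\lceil2Hd/\omega\rceil$ intervals of length at most $\omega/d$. Group the functions by the intervals that contain their values at $x_1,\dots,x_n$.

Two functions in one group satisfy $\sum_l\Delta_{x_l}(f,f')\le\omega$. If they differed by more than $\omega$ at some point, that point would extend the sequence. Hence every group has diameter at most $\omega$. ∎
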